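\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\TS}{\mathscr{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}{\mathrm{as}}

\begin{document}

\title[Look-Ahead on Time Scales]{The Look-Ahead Needed to Stabilize\\ a Sampled Linear Plant on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gramian feedback on a time scale achieves any decay rate, but it reads the time scale over a future window. For a time invariant linear plant under sample-and-hold, with graininess varying freely in an interval, we prove that this is unavoidable. If the controllability Gramian over $k$ steps is always singular, then no controller that sees $k$ steps ahead can beat a fixed finite rate, even if it is nonlinear and has memory.

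For controllable single-input plants of order $n$, we find the cost of a window $k<n$. When the graininess is independent and uniform on $[a,b]$ and $b-a\to\infty$, the best almost sure exponent tends to the $(k+2)$nd largest among zero and the real parts of the eigenvalues. Two more results hold if the eigenvalues are real or the sampling is fast enough. Under small jitter $\eps$, the best contraction per step is asymptotic to $(c_k\eps)^{1/(n-k)}$, with $c_k$ explicit. On arbitrary time scales of graininess at most $b$, every rate is attainable exactly when the controller sees at least $nb$ units of time ahead.
\end{abstract}

\maketitle

\section{Introduction}

Much of linear systems theory now extends to time scales \cite{BP}, including controllability \cite{DGJM} and exponential stability \cite{PSW}. Jackson, Davis, Gravagne, and Marks \cite{JDGM} constructed a state feedback with a prescribed decay rate by inverting a weighted controllability Gramian over a window $[t,\mathcal C(t)]$. They tested it on a sampled motor with $\mathcal C(t)=\sigma^k(t)$, and pointed out a drawback that has no counterpart on $\R$ or $\mathbb Z$: the gain uses points of the time scale that have not yet occurred. We ask whether this drawback belongs to their formula or to the problem. \emph{How much of the future time scale must a controller know?}

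Most work on irregular sampling fixes this information in advance. Robust designs assume that even the current step is unknown; see the survey \cite{H} and, recently, \cite{SL}. Other designs let the gain depend on the current step \cite{HO,SG}. Random time scales are studied in \cite{P}, and \cite{HFG} gives an exact matrix inequality test for linear feedback under Poisson sampling. Closest to our question is the work of Essick, Lee, and Dullerud \cite{ELD}, who give semidefinite conditions for controlling a switched system with finitely many modes and a finite preview of those modes. These results construct controllers or test a given instance. We know of no earlier result that identifies the necessary window for a sampled plant, or the best rate of a shorter one.

We first prove a converse to the theorem of \cite{JDGM} for all sampled time invariant plants (Theorem~\ref{converse}). For controllable single-input plants we then find the asymptotically best rate of a short window, both for small jitter about a nondegenerate period (Theorem~\ref{jitter}) and for widely varying graininess (Theorem~\ref{spectral}). The former gives the exact look-ahead time on general time scales, under a condition that excludes aliasing (Theorem~\ref{horizon}). The latter gives the exact window needed for stabilization under every bound on the graininess (Corollary~\ref{stab}).

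\section{Time Scales Background}

\subsection{Which Time Scales?}

A time scale $\T$ is a nonempty closed subset of $\R$, with forward jump $\sigma(t)=\inf\{s\in\T:s>t\}$ and graininess $\mu(t)=\sigma(t)-t$. For $0<a<b$, let $\TS[a,b]$ be the class of time scales
$$
\T=\{0=t_0<t_1<\cdots\},\qquad \mu_j:=t_{j+1}-t_j\in[a,b].
$$
The \emph{random time scale} in this class has independent $\mu_j$, each uniform on $[a,b]$. The words ``almost surely'' refer to it. Time scales with dense points enter in Theorem~\ref{horizon}.

\subsection{The Sampled Plant and Its Gramian}

Fix $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Holding the input of $\dot x=Ax+Bu$ constant across each gap of $\T$ gives
\begin{equation}\label{plant}
x^\Delta=A_{\mu(t)}x+B_{\mu(t)}u,\qquad
A_\mu=\frac{e^{A\mu}-I}{\mu},\quad B_\mu=\frac1\mu\int_0^\mu e^{As}B\,ds,
\end{equation}
with $A_0=A$ and $B_0=B$. Write $x_j=x(t_j)$ and $u_j=u(t_j)$. For $\T\in\TS[a,b]$, the weighted Gramian of \cite{JDGM} is
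$$
\G_{C_\alpha}(t_j,t_{j+k})=\sum_{i=j}^{j+k-1}\Big(\prod_{l=j}^{i-1}(1+\alpha\mu_l)^{-4}\Big)\mu_iH_iH_i^T,
\qquad H_i=e^{-A(t_{i+1}-t_j)}B_{\mu_i}.
$$
The controllability Gramian $\G_C$ is the case $\alpha=0$. The gain of \cite{JDGM} for the window $\sigma^k$ is
\begin{equation}\label{gain}
K(t_j)=-H_j^T\,\G_{C_\alpha}^{-1}(t_j,t_{j+k}).
\end{equation}

\subsection{Exponential Polynomials}

Let $P$ be a polynomial of degree $d\ge1$ and let $\partial=d/dt$. For a solution of $P(\partial)f=0$, put $\|f\|_s=\max_{0\le i<d}|f^{(i)}(s)|$. The vector $(f,\dots,f^{(d-1)})$ solves a constant linear system, so
\begin{equation}\label{jet}
\|f\|_s\le e^{C|s-s'|}\|f\|_{s'}.
\end{equation}
Constants called $C$ may change from line to line. The first lemma is classical \cite{Co}.

\begin{lemma}\label{zeros}
Let $P$ be real, with roots satisfying $|\operatorname{Im}z|\le\Omega$. A nonzero real solution of $P(\partial)f=0$ has at most $d-1$ zeros, with multiplicity, in any compact interval $I$ with $\Omega|I|<\pi$.
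\end{lemma}

\begin{proof}
Each irreducible real factor of $P(\partial)$ annihilates a function with no zero on $I$. Hence $P(\partial)$ is a product of $d$ real operators $\partial-g(t)$ on $I$. Apply Rolle's theorem to each in turn.
\end{proof}

The second lemma rests on a simple case of the Tur\'an--Nazarov inequality \cite{N}, which we prove directly.

\begin{lemma}\label{random}
Let $b-a\ge\ell>0$. On the random time scale, let $f_j$ be solutions of $P(\partial)f=0$ that are Borel functions of $t_0,\dots,t_{j-1}$. There are random variables $X_j\ge0$ such that, almost surely, all $X_j$ are finite and
$$
\|f_j\|_{t_j}\le e^{X_j}|f_j(t_j)|,\qquad
\limsup_{J\to\infty}\frac1J\sum_{j\le J}X_j\le C,
$$
where $C$ depends only on $P$ and $\ell$.
\end{lemma}

\begin{proof}
Choose $\ell_0>0$ so that on any interval $I=[s_0,s_0+\ell_0]$, each $f^{(i)}$ with $i<d$ stays within $\frac12\|f\|_{s_0}$ of its value at $s_0$. Scale a nonzero solution so that $\|f\|_{s_0}=f^{(i)}(s_0)=1$ for some $i<d$. Then $\varphi=\operatorname{Re}f$ has $\varphi^{(i)}\ge\frac12$ on $I$.

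For $0<\epsilon<\frac14$, let $\lambda$ be the measure of $\{s\in I:|f(s)|\le\epsilon\|f\|_s\}$. On this set $|\varphi|\le2\epsilon$, so it is empty if $i=0$. If $i\ge1$ and $\lambda>0$, it contains $i+1$ points at mutual distances at least $\lambda/i$. The divided difference of $\varphi$ at these points gives
$$
\frac1{2\,i!}\le2\epsilon(i+1)(i/\lambda)^i.
$$
Thus $\lambda\le C\epsilon^{1/d}$.

Put $X_j=\log(\|f_j\|_{t_j}/|f_j(t_j)|)$, or $X_j=0$ if $f_j=0$. Given the past, $t_j$ is uniform on an interval covered by at most $1+(b-a)/\ell_0$ intervals $I$. The conditional probability that $X_j\ge x$ is therefore at most $Ce^{-x/d}$. So the conditional first and second moments of $X_j$ are bounded, and the strong law for martingale differences finishes the proof.
\end{proof}

\section{State Feedback with Limited Look-Ahead}

\begin{definition}
A \emph{controller with window $k\ge0$} is a sequence of Borel maps
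$$
u_j=U_j(x_0,t_1,\dots,t_{j+k}).
$$
The \emph{best uniform exponent} $\beta_k=\beta_k[a,b]$ is the infimum of those $\beta$ for which some such controller and some $M$ give
$$
|x_j|\le Me^{\beta t_j}|x_0|\qquad\text{for all }j,\ x_0,\text{ and }\T\in\TS[a,b].
$$
The \emph{best almost sure exponent} $\beta_k^{\as}\le\beta_k$ is defined by asking instead that, for each $x_0$, almost surely $\limsup_j t_j^{-1}\log|x_j|\le\beta$.
\end{definition}

Substituting the dynamics shows that this covers nonlinear, time varying state feedback with unlimited memory. With window $0$ even $\mu(t)$ is unknown, and \eqref{gain} has window $k$. As in \cite{PSW}, we measure decay by ordinary exponentials. Thus $\beta_k<0$ means uniform exponential stabilizability, and $\beta_k=-\infty$ means that every rate can be prescribed.

We use the standard device of adding the held input to the state. Let
$$
F=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad G=\begin{bmatrix}0\\I\end{bmatrix},\qquad
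L(t)=e^{-Ft}G=\begin{bmatrix}-\int_0^te^{-As}B\,ds\\ I\end{bmatrix}.
$$
The pair $(F,G)$ is controllable if $(A,B)$ is. The vector $z=(x,u)$ obeys $\dot z=Fz$ in the gaps and jumps by $Gv_j$ at $t_j$, where $v_j=u_j-u_{j-1}$ and $u_{-1}=0$. Put $z_j=(x_j,u_{j-1})$ and $y_j=e^{-Ft_j}z_j$. Then
\begin{equation}\label{y}
y_{j+1}=y_j+L(t_j)v_j,\qquad y_j=e^{-Ft_j}(x_j,0)+L(t_j)u_{j-1}.
\end{equation}

\begin{lemma}\label{rank}
$\G_C(t_j,t_{j+k})$ is invertible if and only if $[L(t_j),\dots,L(t_{j+k})]$ has rank $n+m$.
\end{lemma}

\begin{proof}
The difference $L(t_i)-L(t_{i+1})$ has upper block $e^{-At_j}\mu_iH_i$ and lower block $0$, while $L(t_j)$ has lower block $I$.
\end{proof}

The next proof uses a Gram determinant that the controller cannot change and that is symmetric in the points of the window. Consecutive values of it are therefore values of a single exponential polynomial, taken at the point leaving the window and at the point entering it.

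\begin{theorem}[{\bf Converse Gramian Criterion}]\label{converse}
Let $A$, $B$, $k\ge0$, and $0<a<b$ be arbitrary. Then $\beta_k^{\as}=-\infty$ if and only if $\G_C(0,\sigma^k(0))$ is invertible for some $\T\in\TS[a,b]$.

If it is invertible for no such $\T$, there are a constant $C$ and a proper subspace $\mathcal N\subset\R^n$ such that, for every controller with window $k$ and every $x_0\notin\mathcal N$,
\begin{equation}\label{barrier}
\liminf_{j\to\infty}t_j^{-1}\log|x_j|\ge-C\qquad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{proof}
The determinant of the Gramian is analytic in $\mu_0,\dots,\mu_{k-1}$. If it is nonzero for one time scale, it is nonzero almost surely. The controller knows these $k$ numbers at time $0$, so it can steer to $x_k=0$ and then apply $u=0$.

Suppose the Gramian is always singular. Let $d$ be the largest rank of the matrix $[L(s_0),\dots,L(s_k)]$ over $\R^{k+1}$. Translating all the $s_i$ does not change the rank. By Lemma~\ref{rank}, all minors of order $n+m$ vanish on an open set, and hence identically. So $d<n+m$.

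Let $D(s_0,\dots,s_k;y)$ be the sum of the squares of the minors of order $d+1$ of
$$
[L(s_0),\dots,L(s_k),y].
$$
Minors that omit the last column vanish, so $D$ is a nonnegative quadratic form in $y$. It is symmetric in the $s_i$. It is unchanged when $L(s_i)v$ is added to $y$, by the maximality of $d$. As a function of $s_k$, it is a polynomial of bounded degree in the entries of $L(s_k)$. It therefore solves a fixed equation $P(\partial)f=0$.

Put $D_j=D(t_j,\dots,t_{j+k};y_j)$ and
$$
f_j(s)=D(t_{j+1},\dots,t_{j+k},s;y_{j+1}).
$$
Since the controller has window $k$, the function $f_j$ is determined by $x_0$ and $t_0,\dots,t_{j+k}$. By \eqref{y} and the properties of $D$,
$$
f_j(t_j)=D_j,\qquad f_j(t_{j+k+1})=D_{j+1}.
$$
Now \eqref{jet} and Lemma~\ref{random}, with a shift of index, give
$$
D_j\le\|f_j\|_{t_j}\le C\|f_j\|_{t_{j+k+1}}\le Ce^{X_j}D_{j+1}.
$$
Hence $\liminf j^{-1}\log D_j\ge-C$ almost surely on the event $D_0>0$. The second identity in \eqref{y} gives $D_j\le Ce^{Ct_j}|x_j|^2$. Since $t_j\ge aj$, we obtain \eqref{barrier} on that event.

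Let $\mathcal N$ be the subspace of those $x_0$ for which $D(0,s_1,\dots,s_k;(x_0,0))$ vanishes identically. For $x_0\notin\mathcal N$, analyticity gives $D_0>0$ almost surely. Finally, take a point $(0,s_1,\dots,s_k)$ where the rank is $d$. The column space there is proper and contains the range of $L(0)=G$. It must omit some $(x_0,0)$, and then $x_0\notin\mathcal N$.
\end{proof}

\emph{For the remaining results of this section, $m=1$ and $(A,B)$ is controllable.} The map $\ell\mapsto\ell L(\cdot)$ is then an isomorphism from row vectors onto the solutions of $P(\partial)f=0$, where $P(z)=\det(zI+F)$. Let $\Omega$ be the largest imaginary part of an eigenvalue of $A$. By Lemma~\ref{zeros},
\begin{equation}\label{basis}
L(s_0),\dots,L(s_n)\text{ is a basis if }s_0<\dots<s_n\text{ and }\Omega(s_n-s_0)<\pi.
\end{equation}
If $nb\Omega<\pi$, a controller with window $n$ can thus cancel $y_0$ by the jumps $v_0,\dots,v_n$, with uniform bounds by compactness. Together with Theorem~\ref{converse}, this shows that in this case $\beta_k=-\infty$ exactly when $k\ge n$.

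We turn to $k<n$. Suppose that $L(0),L(h),\dots,L(nh)$ is a basis. Let $\psi(t)$ be the last coordinate of $L(t)$ in this basis, and put
$$
c_k=|\psi'(kh)|.
$$
Call $h$ \emph{nondegenerate} if also $c_k>0$. Every $h>0$ with $nh\Omega<\pi$ is nondegenerate, because the $n$ zeros $0,h,\dots,(n-1)h$ of $\psi$ are then simple by Lemma~\ref{zeros}.

\begin{theorem}[{\bf Best Rate under Small Jitter}]\label{jitter}
Let $0\le k<n$ and let $h$ be nondegenerate. As $\eps\to0^+$,
\begin{equation}\label{law}
\beta_k[h-\eps,h+\eps]=\frac{\log(c_k\eps)}{(n-k)h}+o(1).
\end{equation}
This exponent is attained, for both state and input, by the gain \eqref{gain} for the window $\sigma^n$, computed as if the $n-k$ unseen steps had length $h$.
\end{theorem}

\begin{proof}
Put $r=n-k$ and $\rho=(c_k\eps)^{1/r}$. At time $t_j$, write
\begin{equation}\label{coords}
y_j=\sum_{i=0}^k\xi_iL(t_{j+i})+\sum_{l=1}^r\eta_lL(t_{j+k}+lh).
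\end{equation}
After multiplication by $e^{Ft_j}$, these $n+1$ vectors are within $O(\eps)$ of $L(0),\dots,L(nh)$. So they form a basis for small $\eps$. Moreover, $|z_j|\le C(|\xi|+|\eta|)$, and $|\eta|\le C|x_j|$ by \eqref{y}.

The jump $v_j$ replaces $\xi_0$ by $w=\xi_0+v_j$. Only after this does the controller learn that
$$
t_{j+k+1}=t_{j+k}+h+\vartheta\eps,\qquad|\vartheta|\le1.
$$
Let $s_0<\dots<s_n$ be the nodes of \eqref{coords} at step $j+1$. The old nodes are $t_j$, then $s_0,\dots,s_{k-1}$, and then $s_{k+l-1}-\vartheta\eps$ for $1\le l\le r$. In the new basis:
\begin{itemize}
\item $L(t_j)$ has bounded coordinates, and its last one is $\psi(-h)+O(\eps)$;
\item the coordinates of $L(s_{k+l-1}-\vartheta\eps)$ are within $O(\eps)$ of those of $L(s_{k+l-1})$;
\item the last coordinate of $L(s_k-\vartheta\eps)$ is $-\vartheta\eps\psi'(kh)+O(\eps^2)$.
\end{itemize}
Here $\psi(-h)\ne0$, since $L(-h),\dots,L((n-1)h)$ is a basis. The new coordinates therefore satisfy
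\begin{align*}
\eta_l^+&=\eta_{l+1}+O(|w|+\eps|\eta|),\qquad 1\le l<r,\\
\eta_r^+&=\psi(-h)w-\vartheta\eps\psi'(kh)\eta_1
+O\Big(\eps|w|+\eps^2|\eta_1|+\eps\sum_{l\ge2}|\eta_l|\Big).
\end{align*}
Set $|\eta|_\rho=\sum_l\rho^{1-l}|\eta_l|$, $\tilde w=\rho^{-r}\psi(-h)w$, and $\tilde\vartheta=-\vartheta\operatorname{sgn}\psi'(kh)$. Using $\rho^r=c_k\eps$ and $\eps=O(\rho)$, we find
\begin{equation}\label{step}
|\eta^+|_\rho=\rho\big(|\eta|_\rho-|\eta_1|+|\tilde w+\tilde\vartheta\eta_1|\big)
+O(\rho^2)\big(|\eta|_\rho+|\tilde w|\big).
\end{equation}

Given any controller, take $t_i=ih$ for $i\le k$ and an $x_0$ for which $\eta\ne0$. Such an $x_0$ exists because $y_0\mapsto\eta$ is onto and vanishes at $G$. Build the time scale step by step, choosing $\tilde\vartheta=\pm1$ so that $|\tilde w+\tilde\vartheta\eta_1|=|\tilde w|+|\eta_1|$. For small $\eps$, \eqref{step} gives $|\eta^+|_\rho\ge\rho(1-C\rho)|\eta|_\rho$. Thus $|x_j|$ is bounded below by a positive multiple of $(\rho(1-C\rho))^j$.

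Conversely, take $w=0$ at every step. Then $|\eta^+|_\rho\le\rho(1+C\rho)|\eta|_\rho$ for every $\vartheta$. Also $\xi_i^+=\xi_{i+1}+O(|\eta|)$ for $i<k$, and $\xi_k^+=O(|\eta|)$. After $k+1$ steps, $\xi$ is therefore controlled by the preceding $k+1$ values of $\eta$. Hence $|z_j|\le M(\rho(1+C\rho))^j|x_0|$ with $M=M(\eps)$. Since $|t_j-jh|\le j\eps$ and $\eps\log\eps\to0$, the two bounds give \eqref{law}.

It remains to identify the choice $w=0$. On the guessed time scale, cancelling the terms of \eqref{coords} one at a time steers $x$ to $0$ in $n$ steps. There the matrix $H=[H_j,\dots,H_{j+n-1}]$ is square and invertible, so this input sequence is unique. Its first term is $-\mu_j^{-1}e_1^TH^{-1}x_j$. We have $\G_{C_\alpha}=HWH^T$ with $W$ diagonal and $W_{11}=\mu_j$, so \eqref{gain} gives the same input.
\end{proof}

We can now treat all unbounded time scales with minimum $0$ and $\mu(t)\le b$, including those with intervals or Cantor sets. A controller has \emph{horizon $\delta$} if $u(t)$ is a function of $t$, $x_0$, and $\T\cap[0,t+\delta]$. We allow piecewise continuous inputs, and on discrete time scales we require Borel dependence as before.

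\begin{theorem}[{\bf Exact Look-Ahead Time}]\label{horizon}
Suppose $nb\Omega<\pi$. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $\beta<0$, there are a controller with horizon $\delta$ and a constant $M$ giving $|x(t)|\le Me^{\beta t}|x_0|$ on all these time scales.
\item[(ii)] $\delta\ge nb$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\delta<nb$, choose $a$ with $\delta/n<a<b$. On $\TS[a,b]$ we have $t_{j+n}>t_j+\delta$, so the controller has window $n-1$. The Gramian over $n-1$ steps is singular, and Theorem~\ref{converse} rules out (i).

Let $\delta\ge nb$ and fix $\beta$. Choose $\eps<b$ so small that the gain of Theorem~\ref{jitter}, with $h=b$ and $k=n-1$, attains the exponent $\beta$. Select points of $\T$ by
$$
t_0=0,\qquad t_{j+1}=\min\big(\T\cap[t_j+\eps/n,\infty)\big),
$$
and hold $u$ constant between them. Their gaps lie in $[\eps/n,b+\eps/n]$, and the solution of \eqref{plant} is the restriction to $\T$ of the continuous solution with this input.

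Call $j$ \emph{good} if $t_{j+n}\le t_j+nb$. This can be decided at time $t_j$. If $j$ is not good, each of the next $n$ gaps lies in $[b-\eps,b+\eps]$, and the first $n-1$ of them are visible. So we may apply the gain of Theorem~\ref{jitter} until the first good index, if there is one. Up to and including that index, $|z_j|\le Me^{\beta t_j}|x_0|$.

At the first good index, the points $t_j,\dots,t_{j+n}$ are visible. By \eqref{basis} we can cancel $y_j$ exactly by jumps at these points. Their gaps range over a compact set, so $|z|\le C|z_j|$ for a time at most $nb$, after which $z=0$. Between selected points, $|z|$ grows by at most a bounded factor. This proves (i).
\end{proof}

At the other extreme the graininess varies widely, and the answer can be read from the spectrum. List the eigenvalues of $F$, which are those of $A$ and one more zero, as $\zeta_1,\dots,\zeta_{n+1}$. Order them so that $\nu_i=\operatorname{Re}\zeta_i$ satisfies
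$$
\nu_1\ge\nu_2\ge\dots\ge\nu_{n+1}.
$$
Let $\omega$ be the largest real part of a nonreal eigenvalue, with $\omega=-\infty$ if there is none.

\begin{theorem}[{\bf One Eigenvalue per Point of Look-Ahead}]\label{spectral}
Let $0\le k<n$. There is a constant $C\ge2$, depending only on the plant, such that for $b-a\ge C$,
\begin{gather}
\nu_{k+2}-C\frac{\log b}{b}\le\beta_k^{\as}\le\nu_{k+2},\label{asrate}\\
\max\Big\{\omega,\ \nu_{k+2}-C\frac{\log b}{b}\Big\}\le\beta_k\le\max\{\omega,\nu_{k+2}\}.\label{wcrate}
\end{gather}
The upper bounds hold for all $0<a<b$. If $\omega<\nu_{k+2}$, then $\beta_k<\nu_{k+2}$ for all $0<a<b$.
\end{theorem}

\begin{proof}
\emph{Step 1: Vandermonde determinants.} In the first two steps $b-a\ge2$, and $C$ depends only on the plant. Let $E_p$ be the complex kernel of $\prod_{i\le p}(\partial+\zeta_i)$. Choose $\phi_p\in E_p$ with $\prod_{i<p}(\partial+\zeta_i)\phi_p=e^{-\zeta_pt}$. Then $\phi_1,\dots,\phi_p$ is a basis of $E_p$. We use the norms $\|\cdot\|_s$ of $E_{n+1}$. If $f\in E_p$ has coefficient $c$ on $\phi_p$, applying the same operator gives
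\begin{equation}\label{coef}
|c|e^{-\nu_ps}\le C\|f\|_s.
\end{equation}
Define
$$
V_p(s_1,\dots,s_p)=\det[\phi_i(s_l)]_{i,l\le p},\qquad
W_{p,j}=|V_p(t_j,\dots,t_{j+p-1})|\exp\Big(\sum_{i=1}^p\nu_it_{j+i-1}\Big).
$$
Translating all arguments by $s$ multiplies $V_p$ by $e^{-(\zeta_1+\dots+\zeta_p)s}$, so it leaves $W_{p,j}$ unchanged. Translate $t_j$ to $0$ and expand $V_p$ in a basis of functions $t^le^{-\zeta t}$. By the rearrangement inequality, the largest exponential factor pairs the decreasing $\nu_i$ with the increasing nodes. Hence
\begin{equation}\label{Wup}
W_{p,j}\le b^C.
\end{equation}
The function $s\mapsto V_p(t_j,\dots,t_{j+p-2},s)$ has coefficient $V_{p-1}(t_j,\dots,t_{j+p-2})$ on $\phi_p$. So \eqref{coef} and Lemma~\ref{random} give $W_{p-1,j}\le Ce^{X_{p,j}}W_{p,j}$. Since $W_{1,j}=1$, almost surely all $W_{p,j}$ are positive and
\begin{equation}\label{Wlow}
\liminf_{J\to\infty}\frac1J\sum_{j\le J}\log W_{k+1,j}\ge-C.
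\end{equation}

\emph{Step 2: The lower bounds.} Put $q=k+2$. There is a complex matrix $\Pi$ of rank $q$ with $\Pi L(t)=(\phi_1(t),\dots,\phi_q(t))^T$. Given a controller with window $k$, set
\begin{align*}
D_j&=\det\big(\Pi[L(t_j),\dots,L(t_{j+k}),y_j]\big),\\
f_j(s)&=\det\big(\Pi[L(t_{j+1}),\dots,L(t_{j+k}),L(s),y_{j+1}]\big).
\end{align*}
As in Theorem~\ref{converse}, $f_j\in E_q$ is determined by $x_0$ and $t_0,\dots,t_{j+k}$, and
$$
f_j(t_j)=\pm D_j,\qquad f_j(t_{j+k+1})=D_{j+1}.
$$
In addition, $f_j$ vanishes at $t_{j+1},\dots,t_{j+k}$. Let $c$ be its coefficient on $\phi_q$. Replace the row $\phi_q$ of $V_q(t_j,\dots,t_{j+k+1})$ by $f_j$ and expand along that row:
$$
cV_q(t_j,\dots,t_{j+k+1})=D_{j+1}V_{k+1}(t_j,\dots,t_{j+k})\pm D_jV_{k+1}(t_{j+1},\dots,t_{j+k+1}).
$$
Write $S_j=\sum_{i=1}^{k+1}\nu_it_{j+i-1}$. By \eqref{coef}, \eqref{Wup}, and Lemma~\ref{random},
$$
|D_j|W_{k+1,j+1}e^{-S_{j+1}}\le b^Ce^{-S_j}\|f_j\|_{t_{j+k+1}}\le b^Ce^{-S_j}e^{X_j}|D_{j+1}|.
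$$
With \eqref{Wlow}, this shows that almost surely on the event $D_0\ne0$,
\begin{equation}\label{Dlow}
\liminf_{j\to\infty}j^{-1}\log\big(e^{S_j}|D_j|\big)\ge-C\log b.
\end{equation}

When $W_{k+1,0}>0$, the map $y_0\mapsto D_0$ is a nonzero linear form that vanishes at $G$. So for some real $x_0$, the analytic function $D_0$ of $t_1,\dots,t_k$ is not identically zero. For this $x_0$ we have $D_0\ne0$ almost surely.

Since $E_q$ is translation invariant, $\Pi e^{-Fs}=R(s)\Pi$ with $|\det R(s)|=e^{-(\nu_1+\dots+\nu_q)s}$. By \eqref{y},
$$
e^{S_j}|D_j|\le C_b\,e^{-\nu_qt_j}|x_j|,
$$
where $C_b$ may depend on $b$ but not on $j$. As $t_j/j\to(a+b)/2$ almost surely, \eqref{Dlow} gives the lower bound in \eqref{asrate}. It also bounds $\beta_k$.

The bound $\beta_k\ge\omega$ is the classical loss of controllability under sampling \cite{KHN}, and it holds for every $k$. Let $\lambda$ be a nonreal eigenvalue of real part $\omega$. If $b-a\ge\pi/|\operatorname{Im}\lambda|$, some $h\in[a,b]$ has $e^{\lambda h}=e^{\bar\lambda h}$. Then $e^{Ah}$ has two independent left eigenvectors for this eigenvalue, and a nonzero combination $\ell$ of them annihilates $B_h$. On the time scale $t_j=jh$, every input gives $|\ell x_j|=e^{\omega t_j}|\ell x_0|$.

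\emph{Step 3: The upper bounds.} Now let $0<a<b$ be arbitrary. Let $\gamma\ge\nu_{k+2}$, and let $p\le k+1$ be the number of $i$ with $\nu_i>\gamma$. If $V_p(t_0,\dots,t_{p-1})\ne0$, jumps at these $p$ points can cancel the component of $z$ belonging to $\zeta_1,\dots,\zeta_p$. The points are visible at time $0$. Holding the input from then on attains every exponent larger than $\gamma$.

For $\gamma=\nu_{k+2}$, the determinant is nonzero almost surely, by analyticity. For $\gamma=\max\{\omega,\nu_{k+2}\}$, the numbers $\zeta_1,\dots,\zeta_p$ are real. The determinant then never vanishes, by Lemma~\ref{zeros}, and compactness makes the bounds uniform.

\emph{Step 4: Strict inequality.} Let $\omega<\gamma=\nu_{k+2}$. We act slowly on the critical modes, in the spirit of low gain feedback \cite{L}. Constants may now depend on $a$ and $b$.

Multiplying $z(t)$ by $e^{-\gamma t}$ and $v_j$ by $e^{-\gamma t_j}$ replaces $F$ by $F-\gamma I$. We must stabilize the resulting system exponentially. Split it as $z=(z^u,z^c,z^s)$, with matrices $F_u,N,F_s$ and input vectors $G_u,G_c,G_s$. Here $F_u$ has order $p\le k+1$ and positive real eigenvalues, $N$ is one nilpotent Jordan block of order $d\ge1$, and $F_s$ is Hurwitz. First make $z^u=0$ as in Step 3.

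A \emph{pulse} at $t_j$ is a multiple of the jumps $w_0=1,w_1,\dots,w_p$ at $t_j,\dots,t_{j+p}$ defined by
$$
\sum_{i=0}^pw_ie^{-F_u(t_{j+i}-t_j)}G_u=0.
$$
It returns $z^u$ to $0$. It can be carried out with window $k$, because $w_1,\dots,w_p$ are not needed before time $t_{j+1}$, when $t_{j+p}$ is visible. Call the sum of the jumps of a pulse its \emph{mass}.

The number $\theta=\sum_iw_i$ is a continuous function of $(\mu_j,\dots,\mu_{j+p-1})\in[a,b]^p$. If it vanished, then $\sum_iw_if(t_{j+i})=0$ for every $f$ in the span of $1$ and the coordinates of $e^{-F_ut}G_u$. But evaluations at $p+1$ distinct points are independent on this space, by Lemma~\ref{zeros}. So $\theta$ has constant sign. If $\theta_*$ is its value of largest modulus, then $0\le1-\theta/\theta_*\le\kappa$ for some $\kappa<1$.

A \emph{burst with target $\chi$} consists of $Q$ consecutive pulses. The multiplier of each is $(\chi-\chi')/\theta_*$, where $\chi'$ is the mass already delivered in the burst. The total mass is within $\kappa^Q|\chi|$ of $\chi$. The absolute values of all the jumps sum to at most $C|\chi|$, with $C$ independent of $Q$.

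Take $T>dQ(p+1)b$. In the basis $G_c,NG_c,\dots,N^{d-1}G_c$, let $\Lambda=\operatorname{diag}(1,T^{-1},\dots,T^{1-d})$. Then $\Lambda G_c=G_c$ and $\Lambda e^{Nt}=e^{Nt/T}\Lambda$. The vectors $e^{-Nl/d}G_c$, $0\le l<d$, form a basis. At a time $\tau\in\T$ with $z^u=0$, write
$$
\Lambda z^c(\tau)=-\sum_{l=0}^{d-1}\chi_le^{-Nl/d}G_c.
$$
Start a burst with target $\chi_l$ at the first point of $\T$ not before $\tau+lT/d$. Its jumps all occur within time $Q(p+1)b$ of $\tau+lT/d$, so the bursts do not overlap. Let $\tau'$ be the first point not before $\tau+T$. Then $z^u(\tau')=0$, and
$$
\Lambda z^c(\tau')=e^{N(\tau'-\tau)/T}\Big(\Lambda z^c(\tau)+\sum_{\tau\le t_j<\tau'}v_je^{-N(t_j-\tau)/T}G_c\Big).
$$
Consequently $|\Lambda z^c(\tau')|\le C(\kappa^Q+Q/T)|\Lambda z^c(\tau)|$, with $C$ independent of $Q$ and $T$.

Choose $Q$ and then $T$ to make this factor at most $\frac12$, and repeat the cycle. Each cycle lasts at most $T+b$. Hence $z^c$, the jumps, and $z^u$ decay exponentially, uniformly over $\TS[a,b]$. So does $z^s$, which is a stable system driven by these jumps.
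\end{proof}

\begin{corollary}\label{stab}
Let $n_+$ be the number of eigenvalues of $A$ with positive real part, counted with multiplicity, and let $k\ge0$. Then $\beta_k[a,b]<0$ for all $0<a<b$ if and only if $\omega<0$ and $k\ge n_+-1$.
\end{corollary}

\begin{proof}
For $k<n$, the inequality $k\ge n_+-1$ says that $\nu_{k+2}\le0$, and the claim follows from Theorem~\ref{spectral}. For $k\ge n$, use $\beta_k\le\beta_{n-1}$ and the bound $\beta_k\ge\omega$ from Step 2.
\end{proof}

Two questions about the scope of Theorem~\ref{converse} deserve an answer.
\begin{itemize}
\item[(Q1)] Does it hold for every linear system on a time scale?
\item[(Q2)] Is the least sufficient window the controllability index of $(A,B)$?
\end{itemize}

The answer to (Q1) is no. A fixed controllable recursion $x_{j+1}=\Phi x_j+\Gamma u_j$, with $\Phi$ invertible, defines a regressive system on each $\T\in\TS[a,b]$. A constant deadbeat gain controls it with window $0$. The theorem depends on the coefficients coming from one continuous plant.

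The answer to (Q2) is also no when there are several inputs. On $\R^4$, let $Ae_i=e_{i+1}$ for $i<4$, $Ae_4=0$, and $B=[e_1,e_2]$. The controllability index is $3$. However, $\det[B,e^{-Ah}B]=h^4/12$, so the Gramian over two equal steps is invertible and $\beta_2^{\as}=-\infty$.

\section{Examples}

For a chain of $n$ integrators, $\psi(t)=\prod_{i=0}^{n-1}(t-ih)/(n!\,h^n)$. By Theorem~\ref{jitter}, the best contraction per step with window $k<n$ is asymptotic to
$$
\left(\frac{k!\,(n-1-k)!}{n!}\cdot\frac{\eps}{h}\right)^{1/(n-k)}.
$$

The motor of \cite{JDGM} has eigenvalues $0$ and $-0.15$, so $(\nu_1,\nu_2,\nu_3)=(0,0,-0.15)$. It can be stabilized on every class $\TS[a,b]$ with no look-ahead at all. As $b-a\to\infty$, its best exponent tends to $0$ with window $0$ and to $-0.15$ with window $1$. Window $2$, the smallest examined in \cite{JDGM}, is the first that allows every rate. One experiment there has graininess at most $150$ ms. Over all time scales with this bound, every rate can be prescribed exactly when the controller sees at least $300$ ms ahead.

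For a plant that needs look-ahead merely to be stabilized, take
$$
\dot x^{(1)}=x^{(1)}-u,\qquad \dot x^{(2)}=2(x^{(2)}-u).
$$
Suppose $g=x^{(1)}-x^{(2)}$ is nonzero, and write $x^{(2)}-u=cg$. A step of length $\mu$ multiplies $g$ by $(1+c)e^\mu-ce^{2\mu}$. If $c\le e^{-a}$, this factor is at least $1$ at $\mu=a$. If $c>e^{-a}$ and
$$
e^{b-a}\tanh(b/2)\ge1,
$$
it is at most $-1$ at $\mu=b$. Under the displayed condition, then, no controller with window $0$ stabilizes the plant on all of $\TS[a,b]$. By Corollary~\ref{stab}, window $1$ suffices for every $a$ and $b$. Prescribing an arbitrary rate requires window $2$.

Several problems remain open. Theorems~\ref{jitter}--\ref{spectral} concern one input, and we have no formula for $\beta_k$ between the two asymptotic regimes. If the Gramian is singular on some windows but not on all, Theorem~\ref{converse} settles only the almost sure question. Finally, the constructions assume an exact model, and we have not estimated their overshoot. The lower bounds hold even with an exact model and unlimited input.

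\begin{thebibliography}{99}

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, 2001.

\bibitem{Co} W. A. Coppel, \emph{Disconjugacy}, Lecture Notes in Math. 220, Springer, 1971.

\bibitem{DGJM} J. M. Davis, I. A. Gravagne, B. J. Jackson, and R. J. Marks II, Controllability, observability, realizability, and stability of dynamic linear systems, \emph{Electron. J. Differential Equations} (2009), No. 37.

\bibitem{ELD} R. Essick, J.-W. Lee, and G. E. Dullerud, Control of linear switched systems with receding horizon modal information, \emph{IEEE Trans. Automat. Control} 59 (2014), 2340--2352.

\bibitem{HO} H. Haimovich and E. N. Osella, On controller-driven varying-sampling-rate stabilization via Lie-algebraic solvability, \emph{Nonlinear Anal. Hybrid Syst.} 7 (2013), 28--38.

\bibitem{H} L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, and S.-I. Niculescu, Recent developments on the stability of systems with aperiodic sampling: An overview, \emph{Automatica} 76 (2017), 309--335.

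\bibitem{HFG} D. D. Huff, M. Fiacchini, and J. M. Gomes da Silva Jr., Necessary and sufficient convex condition for the stabilization of linear sampled-data systems under Poisson sampling process, \emph{IEEE Control Syst. Lett.} 6 (2022), 3403--3408.

\bibitem{JDGM} B. J. Jackson, J. M. Davis, I. A. Gravagne, and R. J. Marks II, Linear state feedback stabilization on time scales, arXiv:0910.3034.

\bibitem{KHN} R. E. Kalman, Y. C. Ho, and K. S. Narendra, Controllability of linear dynamical systems, \emph{Contrib. Differential Equations} 1 (1963), 189--213.

\bibitem{L} Z. Lin, \emph{Low Gain Feedback}, Springer, 1999.

\bibitem{N} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{St. Petersburg Math. J.} 5 (1994), 663--717.

\bibitem{PSW} C. P\"otzsche, S. Siegmund, and F. Wirth, A spectral characterization of exponential stability for linear time-invariant systems on time scales, \emph{Discrete Contin. Dyn. Syst.} 9 (2003), 1223--1241.

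\bibitem{P} D. Poulsen, \emph{Stability and Control on Stochastic Time Scales}, Ph.D. thesis, Baylor University, 2015.

\bibitem{SL} D. Schwarzmann and J. Lunze, Robust control design for LTI systems with sampling-time jitter, arXiv:2611.17046.

\bibitem{SG} U. Sevim and L. Goren-Sumer, Singular value assignment for nonuniformly sampled systems: Stabilization and control, arXiv:1706.00967.

\end{thebibliography}

\end{document}
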